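\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\MSE}{\mathrm{MSE}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\title{Blind Regression Beyond Nearest Neighbors:\\ An Oracle Inequality for Every Subpopulation of Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of an $m\times n$ matrix $A(u,i)=f(x_u,y_i)$ from a random fraction $p$ of noisy entries, when the bounded function $f$ and the features are unknown. Li, Shah, Song and Yu bounded the error on a given row by the mass of the rows close to it, provided that $p\gg\sqrt{\log m/n}$. Our main result replaces closeness by linear dependence and replaces this sampling condition by $p\min(m,n)\gg\log^3(m+n)$. If a row belongs to any subpopulation whose members are well approximated by signed averages of one another, then our polynomial-time estimator recovers it, whatever the remaining rows are. For $m\le n$ the error is, up to logarithmic factors, the bias and variance bound of an oracle that knows the subpopulation and the best weights. In particular, one estimator satisfies the oracle inequality of low-rank matrix completion on each of the $2^m$ sets of rows, with no incoherence condition. It also adapts to pointwise smoothness of every order. The resulting rates are optimal up to logarithmic factors when $m\le n$. For all $m,n,p$ the estimator also meets the earlier nearest neighbor bound up to a constant factor, and the noise need only have bounded variance.
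\end{abstract}

\begin{IEEEkeywords}
Blind regression, matrix completion, latent variable model, collaborative filtering, oracle inequality, ridge leverage score
\end{IEEEkeywords}

\section{Introduction}

Suppose that each entry of a bounded $m\times n$ matrix $A(u,i)=f(x_u,y_i)$ is revealed with probability $p$ and with additive noise. How well can one estimate a particular row, if nothing is assumed about the matrix as a whole?

The main theorem of Li, Shah, Song and Yu \cite{LSSY} gives one answer. Let $\phi(x,r)$ be the probability that a random row function is within squared $L^2$ distance $r$ of $f(x,\cdot)$. With a suitable threshold, nearest neighbor averaging estimates a row with feature $x$ with mean squared error of order
\begin{equation}\label{eq:old}
r+\frac{1}{mp\,\phi(x,r)}+\sqrt{\frac{\log m}{np^2}}.
\end{equation}
This bound is local: distant rows play no part in it. However, it requires many near copies of the target row, and it requires pairs of rows to share observed columns. Spectral methods need neither, but their guarantees depend on the spectrum of the entire matrix. We show that a single efficient estimator has the advantages of both.

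\subsection{Our Contributions}

Write $f_z=f(z,\cdot)$, let $\mu$ be the law of the row features, and let $\lambda$ be of order $\log^3(m+n)/(p\min(m,n))$. Theorem~\ref{thm:main} bounds the error at $x$ by a constant times $\cR(x)+\lambda$, where
\begin{equation}\label{eq:R}
\cR(x)=\inf_{S\ni x}\ \sup_{z\in S}\ \rho_S(z),\qquad
\rho_S(z)=\min_{w}\bigg\{\Big\|f_z-\int_S w(z')f_{z'}\,d\mu(z')\Big\|_{L^2}^2+\lambda\int_S w^2\,d\mu\bigg\}.
\end{equation}
The set $S$ is arbitrary and the weights $w$ may have either sign. The estimator is told neither. Balls with constant weights give $r+\lambda/\phi(x,r)$, a bound without the last term of \eqref{eq:old}. Other choices give results that cannot be expressed through distances to neighbors.

\begin{itemize}
\item \emph{Every set of rows.} For any bounded matrix, any $G\subset[m]$ and any $s\ge1$, the submatrix $A_G$ formed by the rows in $G$ satisfies
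\[
\E\|\hat A_G-A_G\|_F^2\lesssim \min_{\operatorname{rank}U\le s}\|A_G-U\|_F^2+\frac{s(m+n)\log^4(m+n)}{p}.
\]
The same $\hat A$ works for all $G$ and $s$ (Corollary~\ref{cor:all}). The familiar spectral guarantee is the case $G=[m]$.

\item \emph{Rows with no neighbors.} A row in an incoherent $s$-dimensional subpopulation $S$ is estimated at rate $s\lambda/\mu(S)$, even when \eqref{eq:old} is of constant order for every $r$ and $p$ (Corollary~\ref{cor:rank} and Example~\ref{ex:cube}).

\item \emph{Higher-order information.} If $z\mapsto f_z$ has smoothness $\alpha$ at the single point $x\in\R^d$, the rate at $x$ is $\lambda^{2\alpha/(2\alpha+d)}$, for every $\alpha>0$ (Corollary~\ref{cor:smooth}). Making systematic use of such information was left as a question in \cite{LSSY}.
\end{itemize}

The same estimator has the corresponding guarantees for columns. It also satisfies \eqref{eq:old} up to a constant, under weaker assumptions on the noise.

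\subsection{Related Literature}

\subsubsection*{Spectral Methods}
Oracle inequalities for the whole matrix were proved by Koltchinskii, Lounici and Tsybakov \cite{KLT}. Chatterjee \cite{Cha} and Xu \cite{Xu} analyzed singular value thresholding in latent variable models, and Gao, Lu, Ma and Zhou \cite{GLMZ} obtained minimax rates by least squares over block matrices. These results control an average over all rows. Row-wise and entrywise bounds with sparse samples are known under global spectral conditions \cite{BCSY,MTVZ}. Synthetic nearest neighbors \cite{ADSS} uses signed weights, in a low-rank model with fully observed anchor blocks.

\subsubsection*{Collaborative Filtering}
The analysis of \cite{LSSY} has been extended to doubly robust \cite{DR}, two-sided \cite{TSNN} and adaptively weighted \cite{AWNN} nearest neighbors. The last of these is the closest to our work, since it gives a row-wise bound for an arbitrary matrix. Its weights are nonnegative, its bias is a weighted mean of row distances, and its bound retains the error of estimating those distances. Neighborhood smoothing \cite{ZLZ} and local principal component analysis \cite{Feng} also start by locating close rows.

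\subsubsection*{Learning with Arbitrary Outside Rows}
Steinhardt, Valiant and Charikar \cite{SVC} identify highly rated items when only a fraction of the raters agree with the target. Christiano \cite{Chr} proves regret bounds for every group of users, against a set of items common to the group. Hardt and Moitra \cite{HM} recover an $s$-dimensional subspace of $\R^n$ that contains more than a fraction $s/n$ of the points, for noiseless, fully observed points that are otherwise in general position. For $m\ge n$ and $p=1$, Corollary~\ref{cor:all} becomes informative at this same fraction, up to logarithms. We know of no earlier efficient estimator that competes with low-rank approximation on every set of rows.

\subsubsection*{Origins of the Tools}
Alternating outlier removal with halving of the dimension goes back to Brubaker \cite{Bru} and to Lai, Rao and Vempala \cite{LRV}, in settings where most points are inliers. Removal of points of high leverage was studied by Dunagan and Vempala \cite{DV}, and $\rho_S$ is a rescaled ridge leverage score \cite{AM}. Our last step is the method of specialists \cite{FSSW}, with a quadratic update in the manner of Catoni \cite{Cat}. What we add is the quantity \eqref{eq:R} and a three-way split of the spectrum that attains it when the inliers are a small minority.

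\subsection{Organization of the Paper}
Section~\ref{sec:setup} fixes the model and Section~\ref{sec:alg} describes the estimator. Section~\ref{sec:main} states the theorems and derives their implications. Section~\ref{sec:disc} contains lower bounds and open questions. The theorems are proved in the appendices.

\section{Setup}\label{sec:setup}

\subsection{Our Model}
Let $m,n\ge2$ and $|A(u,i)|\le B$. We see $Z(u,i)=A(u,i)+\varepsilon(u,i)$ when $M(u,i)=1$. The masks $M(u,i)$ are i.i.d.\ Bernoulli$(p)$ and independent of everything else. The noise variables are independent and centered, with variances at most $\sigma^2$. The estimator is given $p$ and $K=\max(B^2,\sigma^2)$.

In the \emph{fixed matrix model} there are no further assumptions. In the \emph{latent variable model}, $A(u,i)=f(x_u,y_i)$ for a measurable $f$ with $|f|\le B$. The $x_u$ are i.i.d.\ with law $\mu$ on a Polish space $\cX$. The $y_i$ are i.i.d.\ with law $\nu$ on another Polish space, independently of the $x_u$. The noise assumptions hold given the features, and the conditional law of $\varepsilon(u,i)$ depends only on $(x_u,y_i)$. This includes the i.i.d.\ sub-Gaussian noise of \cite{LSSY}, as well as binary observations.

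We write $L^2$ for $L^2(\nu)$, and $\|\cdot\|$ for the Euclidean or operator norm. The letter $C$ denotes absolute constants. Put
\[
N=m+n,\qquad \ell=\lceil\log_2N\rceil,\qquad \Lambda=\frac{KN\ell^3}{p},\qquad
\lambda=\frac{\Lambda}{mn}=K\ell^3\Big(\frac1{mp}+\frac1{np}\Big).
\]

\subsection{Problem Statement}
As in the main theorem of \cite{LSSY}, the quantity of interest is
\[
\MSE(x)=\E\big[(\hat A(1,1)-A(1,1))^2\ \big|\ x_1=x\big].
\]
We compare it with $\cR(x)$ from \eqref{eq:R}, where $S$ ranges over measurable sets and $w$ over $L^2(S,\mu)$. To interpret $\rho_S(z)$, imagine that the row features are known, and estimate $f(z,y_i)$ by $(mp)^{-1}\sum_{v:x_v\in S}w(x_v)M(v,i)Z(v,i)$. The squared bias is the first term of $\rho_S(z)$, and the variance is at most $2K(mp)^{-1}\int_Sw^2d\mu$. For $m\le n$, this is the second term up to a factor of order $\ell^3$.

For a fixed matrix with rows $a_1,\dots,a_m\in\R^n$ and a set $G\subset[m]$, let $\Sigma_G=\sum_{v\in G}a_va_v^\top$. The counterparts of \eqref{eq:R} are
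\begin{align}
r_G(v)&=\min_{\beta\in\R^G}\bigg\{\Big\|a_v-\sum_{v'\in G}\beta_{v'}a_{v'}\Big\|^2+\Lambda\|\beta\|^2\bigg\}
=\Lambda\,a_v^\top(\Sigma_G+\Lambda I)^{-1}a_v,\label{eq:ridge}\\
R(u)&=\min_{G\ni u}\ \max_{v\in G}\ r_G(v).\nonumber
\end{align}
The equality in \eqref{eq:ridge} is the usual formula for ridge regression. Taking $\beta=0$ shows that $R(u)\le Kn$.

\section{Algorithm}\label{sec:alg}

We build a short list of candidates for each row and each column, and combine them using held-out entries. Dividing the data by $\sqrt K$, we assume in this section that $K=1$. The map $\clip$ truncates each coordinate to $[-1,1]$.

\subsection{Subspace Candidates}
Let $Y_v\in\R^n$ have entries $M(v,j)Z(v,j)/p$, and let $n_t=2^{\ell+1-t}$.

\begin{alg}[Candidate for row $u$ at level $D\in\{1,2,4,\dots,2^\ell\}$]\label{alg:sub}
Assign the rows other than $u$ independently and uniformly to batches $I_1,\dots,I_\ell$. Set $V=\{0\}$ and $W_1=\R^n$, and let $P_t$ denote the orthogonal projection onto $W_t$. For $t=1,2,\dots$, as long as $n_t>\ell D$, do the following.
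\begin{enumerate}
\item Form the matrix
\[
Q_t=\sum_{v\in I_t}\mathbf 1\big\{\|P_tY_v\|^2\le 9n_t/p\big\}\,P_tY_vY_v^\top P_t .
\]
\item Take an orthonormal eigenbasis of $Q_t$ on $W_t$, in decreasing order of eigenvalue. Add the first $D$ vectors to $V$. Let the next $n_t/2$ vectors span $W_{t+1}$. Discard the others. If the basis runs out, use the vectors that are available.
\end{enumerate}
Add the last space $W_t$ to $V$ and return $\clip(P_VY_u)$, where $P_V$ projects onto $V$.
\end{alg}

There are at most $\ell$ rounds, and $\dim W_t\le n_t$. Hence $\dim V\le2\ell D$.

\subsubsection*{Intuition behind the Algorithm}
Unrelated rows may dominate the spectrum, so the directions needed for row $u$ need not be among the leading ones. Each round therefore makes three decisions. The top $D$ directions are kept, because they add little variance. The bottom directions are dropped, because the filter bounds $\tr Q_t$ and so forces their eigenvalues down to the noise level. The middle directions are passed on. Once the top is removed, the middle has small operator norm. Rows that are cheap combinations of one another then have short projections onto it, and they survive the next, stricter filter with probability at least one half.

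\subsection{A Neighbor Candidate}
One further candidate serves only to preserve \eqref{eq:old} in every regime.

\begin{alg}[Neighbor candidate for row $u$]\label{alg:nn}
Put $\tau=\sqrt{\log m/(np^2)}$ and $\omega_v=1$ for $v\ne u$. For $j=1,\dots,n$, let $b_j$ be the clipped $\omega$-weighted mean of the observed $Z(v,j)$, $v\ne u$, or zero if there are none. Then multiply each $\omega_v$ by $1+\gamma_{vj}+\gamma_{vj}^2$, where
\[
\gamma_{vj}=\tau M(u,j)M(v,j)\,(Z(u,j)-b_j)(Z(v,j)-b_j).
\]
Return $b=(b_1,\dots,b_n)$.
\end{alg}

\subsection{The Final Estimate}

\begin{alg}\label{alg:main}
Order the rows and columns uniformly at random. Split the $mn$ positions into $H$ and $H^c$ by independent fair coins.
\begin{enumerate}
\item Using only the observations in $H^c$, and with $p/2$ in place of $p$, compute the $\ell+2$ candidates above for each row. Do the same for each column by transposing. Give each candidate $h$ the weight $\omega_h=1$.
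\item Visit the positions $e\in H$ in a fixed order. Let $\hat A(e)$ be the weighted mean of $h(e)$ over the candidates for the row and the column of $e$. If $e$ is observed, update each of these candidates by
\[
\omega_h\leftarrow\omega_h\,\frac{1+\gamma+\gamma^2}{1+\Delta^2/90},\qquad
\Delta=h(e)-\hat A(e),\quad \gamma=\frac{(Z(e)-\hat A(e))\Delta}{30}.
\]
\item Repeat with $H$ and $H^c$ exchanged.
\end{enumerate}
\end{alg}

\subsection{Computational Complexity}
The work is dominated by forming and diagonalizing $O(N\ell^2)$ symmetric matrices of order at most $N$. No radius, rank or bandwidth has to be supplied.

\section{Main Results}\label{sec:main}

\subsection{Theorem Statement}
Informally, each row is estimated as if the most favorable subpopulation containing it had been identified in advance.

\begin{theorem}[Main Theorem]\label{thm:main}
In the latent variable model, for all $m,n\ge2$, $p\in(0,1]$ and $x\in\cX$, Algorithm~\ref{alg:main} satisfies
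\begin{equation}\label{eq:main}
\MSE(x)\le C\big(\cR(x)+\lambda\big).
\end{equation}
With $\phi(x,r)=\mu\{z:\|f_z-f_x\|_{L^2}^2\le r\}$, it also satisfies
\begin{equation}\label{eq:safe}
\MSE(x)\le C\inf_{r\ge0}\bigg\{r+\frac{K}{mp\,\phi(x,r)}+K\sqrt{\frac{\log m}{np^2}}\bigg\}.
\end{equation}
\end{theorem}

The improvement is \eqref{eq:main}. We deduce it from a statement that needs no latent variables.

\begin{theorem}[Fixed matrices]\label{thm:fixed}
In the fixed matrix model, the rows $\hat a_u$ returned by Algorithm~\ref{alg:main} satisfy
\[
\E\|\hat a_u-a_u\|^2\le C\Big(R(u)+\frac{K\ell}{p}\Big)\qquad\text{for every }u\in[m].
\]
\end{theorem}

Rows and columns are treated alike, so both theorems also hold for columns, with $m$ and $n$ exchanged.

\subsection{Implications}

\subsubsection{Every Set of Rows}
Although $R(u)$ involves a maximum over a set, its sum over any set is controlled by singular values alone.

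\begin{coro}\label{cor:all}
For every $G\subset[m]$, with $\sigma_i(A_G)$ the singular values of $A_G$ in decreasing order,
\[
\E\|\hat A_G-A_G\|_F^2\le C\Lambda\big(1+\log\det(I+\Sigma_G/\Lambda)\big)
\le 2C\min_{s\ge1}\bigg\{\sum_{i>s}\sigma_i(A_G)^2+\frac{KsN\ell^4}{p}\bigg\}.
\]
\end{coro}

\begin{proof}
Let $G_1=G$. Choose $v_i\in G_i$ to maximize $r_{G_i}$, and put $G_{i+1}=G_i\setminus\{v_i\}$, until no row is left. By this choice, $R(v_i)\le r_{G_i}(v_i)$. By \eqref{eq:ridge} and the rank-one determinant formula,
\[
\frac{r_{G_i}(v_i)}{\Lambda}\le-\log\Big(1-\frac{r_{G_i}(v_i)}{\Lambda}\Big)
=\log\frac{\det(\Sigma_{G_i}+\Lambda I)}{\det(\Sigma_{G_{i+1}}+\Lambda I)}.
\]
Summing gives $\sum_{u\in G}R(u)\le\Lambda\log\det(I+\Sigma_G/\Lambda)$. Since $|G|K\ell/p\le\Lambda$, Theorem~\ref{thm:fixed} yields the first inequality. For the second, $\log(1+\sigma_i^2/\Lambda)$ is at most $\sigma_i^2/\Lambda$, and it is also at most $\log(1+m)\le\ell$.
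\end{proof}

For $m\le n$ the last term is $sn/p$ up to logarithms. This is the usual rate for completing a rank-$s$ matrix of the size of $A_G$ when $G$ is known \cite{KLT}.

\subsubsection{A Hidden Low-Rank Subpopulation}

\begin{coro}\label{cor:rank}
Let $x\in S$ and $\mu(S)>0$. Suppose that $f_z=\sum_{i=1}^s\psi_i(z)g_i$ for $z\in S$, where $g_i\in L^2$, the $\psi_i$ are orthonormal under $\mu(\cdot\mid S)$, and $\sum_i\psi_i^2\le q$ on $S$. Then $\MSE(x)\le Cq\lambda/\mu(S)$.
\end{coro}

\begin{proof}
For $z\in S$ take $w=\mu(S)^{-1}\sum_i\psi_i(z)\psi_i$. The bias vanishes and $\int_Sw^2d\mu\le q/\mu(S)$. Since $q\ge1$, the additional $\lambda$ in \eqref{eq:main} is absorbed.
\end{proof}

Finite types correspond to $S=\{x\}$ and $q=1$. The next example lies at the other extreme.

\begin{example}\label{ex:cube}
Let $m=n$ and $s\ge8\log n$. A column feature is an independent pair $(y',y'')$, with $y'$ uniform on $[s]$. Half of the row mass is uniform on $S=\{\pm1\}^s$, with $f(z,y)=z_{y'}$. The other half consists of arbitrary centered $\pm1$-valued functions of $y''$. For $x\in S$, Hoeffding's inequality gives $\phi(x,1)\le e^{-s/8}\le1/n$, so \eqref{eq:old} is at least $1$ for all $r$ and $p$. The other half can also be made unpredictable, so that bounds on the error of the whole matrix are of constant order. Corollary~\ref{cor:rank}, with $\psi_i(z)=z_i$, gives $\MSE(x)\le CKs\ell^3/(np)$.
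\end{example}

\subsubsection{Smoothness at One Point}

\begin{coro}\label{cor:smooth}
Let $\cX\subset\R^d$ contain a cube $J\ni x$ on which $\mu$ is at least $c_0>0$ times Lebesgue measure. Suppose that a polynomial $\pi$ of degree less than $\alpha$, with coefficients in $L^2$, satisfies $\|f_z-\pi(z)\|_{L^2}\le c_1\|z-x\|^\alpha$ on $J$. Then
\[
\MSE(x)\le C'\lambda^{2\alpha/(2\alpha+d)},
\]
where $C'$ depends only on $\alpha,d,c_0,c_1,K$ and the side length of $J$.
\end{coro}

\begin{proof}
Let $S\subset J$ be a cube of side $h$ containing $x$. Let $k(z,z')$ be the reproducing kernel of the polynomials of degree less than $\alpha$, for Lebesgue measure on $S$. By scaling, $|k|=O(h^{-d})$. For $z\in S$, define $w$ by $w(z')\,d\mu(z')=k(z,z')\,dz'$. Then $\int_Sw^2d\mu\le c_0^{-1}\int_Sk(z,z')^2dz'=O(h^{-d})$. These weights reproduce $\pi$, and $\int_S|w|\,d\mu=O(1)$, so the bias is $O(h^\alpha)$. Hence $\cR(x)=O(h^{2\alpha}+\lambda h^{-d})$. Take $h=\lambda^{1/(2\alpha+d)}$. If this exceeds $1$ or the side of $J$, use $\MSE(x)\le4K$ instead.
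\end{proof}

For $\alpha=1$ and $m=n$, this is $(np)^{-2/(d+2)}$ up to logarithms at every sampling rate. The bound \eqref{eq:old} has the further term $\sqrt{\log n/(np^2)}$, and in general it gains nothing from $\alpha>1$.

\subsubsection{Bounded Measurable Latent Functions}

\begin{coro}\label{cor:ball}
For all $x$ and $r\ge0$, $\MSE(x)\le C(r+\lambda/\phi(x,r))$. For fixed $f,\mu,\nu,K$, it follows that $\MSE(x)\to0$ for $\mu$-almost every $x$ whenever $p\min(m,n)/\log^3(m+n)\to\infty$.
\end{coro}

\begin{proof}
Take $S=\{z:\|f_z-f_x\|^2_{L^2}\le r\}$ and $w=1/\mu(S)$. The squared bias is at most $4r$ on $S$. Since $L^2$ is separable, almost every $f_x$ lies in the support of the law of $f_z$, and then $\phi(x,r)>0$ for all $r>0$.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Lower Bounds}
Parts (a) and (b) below show that Corollaries~\ref{cor:rank} and~\ref{cor:smooth} are optimal up to logarithms for $m\le n$. Part (c) shows that the supremum over $z\in S$ cannot be removed from \eqref{eq:R}: good weights for the target row alone are not enough.

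\begin{prop}
Let $B=1$, let the noise be standard Gaussian, and let $mp,np\ge1$. For every estimator, there are models of the following kinds.
\begin{enumerate}
\item[(a)] For any integer $s\geq1$ and $\varphi\in(0,1]$, a model as in Corollary~\ref{cor:rank}, with $q=s$ and $\mu(S)=\varphi$, in which $\MSE(x)\ge\frac1{32}\min\{1,s/(mp\varphi)\}$.
\item[(b)] A model as in Corollary~\ref{cor:smooth}, with $J=[0,1]^d$ and $c_0=c_1=1$, in which $\MSE(x)\ge c(\alpha,d)(mp)^{-2\alpha/(2\alpha+d)}$.
\item[(c)] A model in which $\rho_{\cX}(x)\le\lambda$ but $\MSE(x)\ge\frac1{64}(np)^{-1/2}$.
\end{enumerate}
\end{prop}

\begin{proof}
Suppose that $A(1,1)$ is $\delta$ times a uniform sign, and that the laws of the data and any side information under the two signs have Kullback--Leibler divergence at most $1/2$. By Pinsker's inequality, every test errs with probability at least $1/4$. The squared error is then at least $\delta^2/4$ in expectation.

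For (a) and (b), let $y$ be a uniform sign and $f(z,y)=\delta y\chi(z)$, where $|\chi|\le1$ and $\chi(x)=1$. Reveal all features except $y_1$. The divergence is at most $2\delta^2p(1+m\int\chi^2d\mu)$. For (a), let $S$ consist of $s$ atoms of mass $\varphi/s$, one of them $x$, and let the $\psi_i$ be their indicators times $\sqrt s$. Take $\chi=\mathbf 1_{\{x\}}$ and $\delta^2=\frac18\min\{1,s/(mp\varphi)\}$. For (b), let $\mu$ be uniform and let $\chi$ be a smooth bump of width $h=(mp)^{-1/(2\alpha+d)}$ at the center $x$ of $J$. Take $\delta$ to be a small multiple of $h^\alpha$.

For (c), choose a power of two $s\in[\sqrt{np}/2,\sqrt{np}]$. Let $y$ be uniform on $[s]$, and let $\mu$ be uniform on $s$ types whose functions are the rows of a Hadamard matrix. Add a point $x$ of mass zero with $f(x,y)=\delta\epsilon_y$, where $\epsilon\in\{\pm1\}^s$ and $\delta^2=s/(8np)$. Expanding $f_x$ in the Hadamard basis gives $\rho_\cX(x)\le\lambda s\delta^2\le\lambda$. Draw $\epsilon$ uniformly, and reveal all features and all signs except $\epsilon_{y_1}$. The divergence is at most $2\delta^2p(1+n/s)\le1/2$. So some $\epsilon$ has error at least $\delta^2/4$.
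\end{proof}

\subsection{Limitations and Future Work}
We have not determined which logarithmic factors are necessary. For $m\gg n$, Corollary~\ref{cor:rank} gives $q/(np\,\mu(S))$ up to logarithms, and we do not claim that this dependence on $\mu(S)$ is optimal.

Our gain concerns individual rows and sets of rows. For the average error of a globally smooth model, our bounds give the spectral rate of \cite{Xu} up to logarithms. Methods that smooth in both arguments can be faster in that setting \cite{GLMZ,TSNN}. It remains open whether Corollary~\ref{cor:all} extends, in polynomial time, to submatrices obtained by selecting both rows and columns.

\appendices

\section{Proof of Theorem \ref{thm:fixed}}

\subsection{Outline of the Proof}
All bounds scale with $K$, so we take $K=1$ in both appendices. Lemma~\ref{lem:proj} converts an operator norm bound on a set of rows into a bound on each of its members. Lemma~\ref{lem:chernoff} lets us compare the set with a filtered batch. Lemma~\ref{lem:sub} alternates between the two to show that one subspace candidate is accurate. Lemma~\ref{lem:comb} shows that the final estimate is nearly as accurate as any candidate.

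\subsection{Two Preliminary Bounds}

\begin{lemma}\label{lem:proj}
For every orthogonal projection $P$ and every $v\in G$,
\[
\|Pa_v\|^2\le r_G(v)\big(1+\|P\Sigma_GP\|/\Lambda\big).
\]
\end{lemma}

\begin{proof}
Write $a_v=e+\sum_{v'\in G}\beta_{v'}a_{v'}$, with $\beta$ optimal in \eqref{eq:ridge}. Then $\|Pa_v\|\le\|e\|+\|\beta\|\,\|P\Sigma_GP\|^{1/2}$. Apply the Cauchy--Schwarz inequality.
\end{proof}

The next lemma is a standard form of the matrix Chernoff bound.

\begin{lemma}\label{lem:chernoff}
Let $X_v$ be independent $n\times n$ matrices with $0\preceq X_v\preceq bI$. With probability at least $1-N^{-3}$,
\[
\sum_vX_v\succeq\frac12\sum_v\E X_v-4b\ell I .
\]
\end{lemma}

\begin{proof}
Independent bounded symmetric matrices $T_v$ satisfy $\E\tr\exp(\sum_vT_v)\le\tr\exp(\sum_v\log\E e^{T_v})$ \cite[Lemma 3.4]{Tro}. Since $\log t\le t-1$ for $t>0$ and $e^{-t}\le1-t/2$ on $[0,1]$, we have $\log\E e^{-X_v/b}\preceq-\E X_v/(2b)$. Apply the cited inequality to the matrices $-X_v/b$ and the deterministic summand $\sum_v\E X_v/(2b)$. Monotonicity of $\tr\exp$ gives
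\[
\E\tr\exp\Big(b^{-1}\sum_v\big(\tfrac12\E X_v-X_v\big)\Big)\le n .
\]
By Markov's inequality, the claim fails with probability at most $ne^{-4\ell}\le N^{-3}$.
\end{proof}

\subsection{Upper Bounding the Error of a Subspace Candidate}

\begin{lemma}\label{lem:sub}
For each $u$ there is a level $D$, depending only on $A,u,p$, for which the output $h$ of Algorithm~\ref{alg:sub} satisfies $\E\|h-a_u\|^2\le C(R(u)+\ell/p)$.
\end{lemma}

\begin{proof}
Put $R=R(u)$ and fix $G\ni u$ with $r_G(v)\le R$ for all $v\in G$. Let $D$ be the smallest level with $\ell D\ge\min\{2690pR,2^\ell\}$. Then
\begin{equation}\label{eq:D}
\ell D\le\max\{\ell,5380pR\}.
\end{equation}
If any round is executed, then $\ell D<n_1=2^\ell$, and so $\ell D\ge2690pR$. Write $Y_v=a_v+\xi_v$. The vectors $\xi_v$ are independent and centered, and $\E\xi_v\xi_v^\top\preceq(2/p)I$.

\textbf{Step 1: a good event.}
For each $t\le\ell$, apply Lemma~\ref{lem:chernoff} to the matrices $\mathbf 1\{v\in I_t\}a_va_v^\top$, $v\in G\setminus\{u\}$, with $b=n$. Since $a_ua_u^\top\preceq nI$, we obtain
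\begin{equation}\label{eq:batch}
\Sigma_G\preceq2\ell\,\Sigma_{G\cap I_t}+9n\ell^2I .
\end{equation}
For an executed round $t$, let $\E_t$ be the expectation given the batch assignment and the data of the earlier batches. These determine $P_t$, and they are independent of the data in batch $t$. Let $X_v$ be the summand of $Q_t$ indexed by $v$. Its norm is at most $9n_t/p\le18N/p$. All summands are positive semidefinite, so a conditional application of Lemma~\ref{lem:chernoff} gives
\begin{equation}\label{eq:Q}
Q_t\succeq\sum_{v\in G\cap I_t}X_v\succeq\frac12\sum_{v\in G\cap I_t}\E_tX_v-\frac{72N\ell}{p}I .
\end{equation}
With probability at least $1-2\ell N^{-3}\ge1-2N^{-2}$, both \eqref{eq:batch} and \eqref{eq:Q} hold in all executed rounds. Steps 2 and 3 take place on this event.

\textbf{Step 2: the rows of $G$ stay short.}
We prove by induction on $t$ that
\begin{equation}\label{eq:ind}
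\|P_ta_v\|^2\le n_t/p\qquad\text{for all }v\in G.
\end{equation}
This holds for $t=1$ because $\|a_v\|^2\le n\le n_1$. Suppose that it holds in an executed round $t$, and let $v\in G\cap I_t$. Since $\E_t\|P_t\xi_v\|^2\le2n_t/p$, we have $\|P_t\xi_v\|^2\le4n_t/p$ with conditional probability at least $1/2$. In that case $v$ passes the filter. From $Y_vY_v^\top\succeq\frac12a_va_v^\top-\xi_v\xi_v^\top$ we conclude that
\[
\E_tX_v\succeq\tfrac14P_ta_va_v^\top P_t-\tfrac2pI .
\]
Inserting this in \eqref{eq:Q} gives $P_t\Sigma_{G\cap I_t}P_t\preceq8Q_t+584(N\ell/p)I$. Together with \eqref{eq:batch}, this yields
\begin{equation}\label{eq:dom}
P_t\Sigma_GP_t\preceq16\ell\,Q_t+1200\frac{\Lambda}{\ell}I .
\end{equation}
Whatever the rows outside $G$ contain, the filter ensures that
\begin{equation}\label{eq:trace}
\tr Q_t\le9mn_t/p .
\end{equation}
The space $W_{t+1}$ is orthogonal to the top $D$ eigenvectors, so $\|P_{t+1}Q_tP_{t+1}\|\le9mn_t/(pD)$. By Lemma~\ref{lem:proj} and \eqref{eq:dom}, every $v\in G$ satisfies
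\[
\|P_{t+1}a_v\|^2\le R\Big(1201+\frac{144\,\ell mn_t}{pD\Lambda}\Big)
\le\frac{1345Rn_t}{\ell D}\le\frac{n_t}{2p}=\frac{n_{t+1}}p .
\]
The second inequality uses $n_t>\ell D$ and $\Lambda\ge m\ell^2/p$. The third uses $\ell D\ge2690pR$. This proves \eqref{eq:ind}, and hence \eqref{eq:dom} holds in every executed round.

\textbf{Step 3: bias.}
Let $\Pi_t$ project onto the space discarded in round $t$. Each discarded eigenvalue is preceded by at least $n_t/2$ others, so \eqref{eq:trace} gives $\|\Pi_tQ_t\Pi_t\|\le18m/p$. By \eqref{eq:dom},
\[
\|\Pi_t\Sigma_G\Pi_t\|\le288\ell m/p+1200\Lambda/\ell\le1488\Lambda/\ell .
\]
The discarded spaces are mutually orthogonal, and $\Pi=\sum_t\Pi_t$ equals $I-P_V$. Therefore
\[
\|\Pi\Sigma_G\Pi\|=\|\Sigma_G^{1/2}\Pi\Sigma_G^{1/2}\|\le\sum_t\|\Sigma_G^{1/2}\Pi_t\Sigma_G^{1/2}\|\le1488\Lambda .
\]
Lemma~\ref{lem:proj} now gives $\|(I-P_V)a_u\|^2\le1489R$. If no round is executed, then $V=\R^n$ and this is trivial.

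\textbf{Step 4: variance.}
Outside the good event, $\|(I-P_V)a_u\|^2\le n$. The space $V$ is independent of $\xi_u$ and has dimension at most $2\ell D$. Clipping does not increase the error, so
\[
\E\|h-a_u\|^2\le\E\|(I-P_V)a_u\|^2+\E\|P_V\xi_u\|^2\le1489R+\frac{2n}{N^2}+\frac{4\ell D}p .
\]
The lemma follows from \eqref{eq:D}.
\end{proof}

\subsection{Upper Bounding the Cost of Combining Candidates}
We use the inequality
\begin{equation}\label{eq:log}
\log(1+\gamma+\gamma^2)\ge\gamma-\gamma^2\qquad(\gamma\in\R).
\end{equation}
For $\gamma\ge-1/2$ it follows from $\log(1+\gamma)\ge\gamma-\gamma^2$. For $\gamma<-1/2$, the left side is at least $\log(3/4)$ and the right side is below $-3/4$.

\begin{lemma}\label{lem:comb}
Fix one of the $\ell+2$ candidate rules for row $u$, and let $h$ be its output in step 1 of Algorithm~\ref{alg:main}. Then $\E\|\hat a_u-a_u\|^2\le2\E\|h-a_u\|^2+C\ell/p$.
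\end{lemma}

\begin{proof}
Condition on the orderings, on $H$, on the data in $H^c$ and on the batch assignments. The candidates are now fixed, and the data in $H$ keep their original law. Consider a position $e\in H$, given the earlier positions and given that $e$ is observed. For each candidate updated at $e$,
\[
\bar\gamma:=\E\gamma=\frac{(A(e)-\hat A(e))\Delta}{30}\ge-\frac12,\qquad \E\gamma^2\le\frac{5\Delta^2}{900}=\frac{\Delta^2}{180}.
\]
The expected multiplier of its weight is thus at most $1+\bar\gamma$. The weighted sum of the $\Delta$'s is zero by the definition of $\hat A(e)$, and so is that of the $\bar\gamma$'s. The expected total weight therefore never exceeds its initial value $N(\ell+2)$.

By \eqref{eq:log}, the expected change in the logarithm of the weight is at least
\[
\bar\gamma-\frac{\Delta^2}{180}-\frac{\Delta^2}{90}=\frac{(\hat A(e)-A(e))^2-(h(e)-A(e))^2}{60}.
\]
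Each position is observed with probability $p$, independently of its prediction. Summing over the positions of $H$ in row $u$ and using Jensen's inequality, we get
\[
\frac p{60}\,\E\sum_e\big[(\hat A(e)-A(e))^2-(h(e)-A(e))^2\big]\le\E\log\omega_h\le\log\big(N(\ell+2)\big)\le C\ell .
\]
Remove the conditioning and add the same bound for $H^c$.
\end{proof}

The observations in $H^c$ follow the original model with sampling rate $p/2$. Halving $p$ doubles $\Lambda$, and so at most doubles $R(u)$. Reordering rows and columns does not affect $R$. Lemmas~\ref{lem:sub} and~\ref{lem:comb} therefore prove Theorem~\ref{thm:fixed}. \qed

\section{Proof of Theorem \ref{thm:main}}

Throughout, we condition on $x_1=x$. The columns are exchangeable and the algorithm orders them at random, so $\MSE(x)=n^{-1}\E\|\hat a_1-a_1\|^2$. Also $\MSE(x)\le4$.

\subsection{From the Population to the Sample}
We may assume $\lambda\le1$. Apply Theorem~\ref{thm:fixed} conditionally on all features. Since $\ell/(np)\le\lambda$, the next lemma proves \eqref{eq:main}.

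\begin{lemma}
If $\lambda\le1$, then $\E R(1)\le Cn(\cR(x)+\lambda)$.
\end{lemma}

\begin{proof}
Fix $S\ni x$. Put $\varrho=\lambda+\sup_{z\in S}\rho_S(z)\le2$ and $\kappa=\varrho/\lambda\ge1$. By the definition of $\lambda$,
\begin{equation}\label{eq:kappa}
\kappa\ell/m\le\varrho,\qquad \kappa\ell/n\le\varrho,\qquad m\ge8 .
\end{equation}

\textbf{Step 1: the optimal weights are bounded.}
Let $\Gamma=\int_Sf_z\otimes f_z\,d\mu(z)$, an operator on $L^2$. The minimum in \eqref{eq:R} is attained at $w_z(z')=\langle f_{z'},(\Gamma+\lambda I)^{-1}f_z\rangle$, and its value is $\lambda w_z(z)$. By the Cauchy--Schwarz inequality, $|w_z(z')|\le\kappa$ for $z,z'\in S$. Extend $w_z$ by zero outside $S$, and put $g_z(y)=\int w_z(z')f(z',y)\,d\mu(z')$. For $z\in S$ we then have
\[
\int w_z^2\,d\mu\le\kappa,\qquad |g_z|\le\sqrt\kappa,\qquad \|f_z-g_z\|_{L^2}^2\le\varrho .
\]

\textbf{Step 2: sampling.}
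Let $G=\{v:x_v\in S\}$, which contains $1$. Fix $v\in[m]$ and condition on $x_v=z\in S$. Let $T=[m]\setminus\{1,v\}$, so that $|T|\ge m/2$. Put $\beta_{v'}=w_z(x_{v'})/|T|$ for $v'\in T$, and $\beta_{v'}=0$ otherwise. This vector is supported on $G$. By the scalar Bernstein inequality and \eqref{eq:kappa}, each of the following $n+2$ bounds fails with probability at most $N^{-4}$:
\begin{align*}
\frac1{|T|}\sum_{v'\in T}w_z(x_{v'})^2&\le2\kappa+C\kappa^2\ell/m\le C\kappa,\\
\Big|\sum_{v'\in T}\beta_{v'}A(v',j)-g_z(y_j)\Big|&\le C\big(\sqrt{\kappa\ell/m}+\kappa\ell/m\big)\le C\sqrt\varrho\qquad(j\in[n]),\\
\frac1n\sum_{j=1}^n\big(f(z,y_j)-g_z(y_j)\big)^2&\le2\varrho+C\kappa\ell/n\le C\varrho .
\end{align*}
In the first line we average terms in $[0,\kappa^2]$ with mean at most $\kappa$. In the second we condition on $y_j$ and average terms bounded by $\kappa$, with variance at most $\kappa$. In the third we average terms in $[0,4\kappa]$ with mean at most $\varrho$.

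Together these give $r_G(v)\le Cn\varrho+C\Lambda\kappa/m\le Cn\varrho$. By a union bound over $v$, we have $R(1)\le Cn\varrho$ except with probability $m(n+2)N^{-4}\le N^{-2}\le\lambda$. Since $R(1)\le n$ always, $\E R(1)\le Cn\varrho$. Take the infimum over $S$.
\end{proof}

\subsection{Upper Bounding the Error of the Neighbor Candidate}

\begin{lemma}\label{lem:nn}
For a fixed matrix and any $G\subset[m]\setminus\{u\}$ of size $k\ge1$, the output of Algorithm~\ref{alg:nn} satisfies
\[
\E\|b-a_u\|^2\le\frac2k\sum_{v\in G}\|a_v-a_u\|^2+\frac{6n}{kp}+122n\tau .
\]
\end{lemma}

\begin{proof}
Let $\tilde b_j$ be the weighted mean before clipping. Given the earlier columns and the other rows of column $j$, the expectation of $\sum_v\omega_v\gamma_{vj}$ is
\[
\tau p\,(A(u,j)-b_j)(\tilde b_j-b_j)\sum_v\omega_vM(v,j).
\]
This is nonpositive, because $b_j=\clip(\tilde b_j)$ and $|A(u,j)|\le1$. Given only the earlier columns,
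\[
\E\gamma_{vj}^2\le5\tau^2p^2\,\E(|Z(v,j)|+1)^2\le30\tau^2p^2.
\]
The final total weight thus has expectation at most $m\exp(30n\tau^2p^2)=m^{31}$. By \eqref{eq:log} and Jensen's inequality, $\sum_j\E\gamma_{vj}\le61\log m$ for each $v$.

Put $e_j=A(u,j)-b_j$, $\bar Z_j=(kp)^{-1}\sum_{v\in G}M(v,j)Z(v,j)$ and $\bar M_j=(kp)^{-1}\sum_{v\in G}M(v,j)$. Averaging the last bound over $G$ and dividing by $\tau p^2$ gives
\[
\sum_j\E\big[e_j(\bar Z_j-\bar M_jb_j)\big]\le61n\tau .
\]
Since $|b_j|\le1$,
\[
e_j(\bar Z_j-\bar M_jb_j)\ge\tfrac12e_j^2-(\bar Z_j-A(u,j))^2-(\bar M_j-1)^2 .
\]
Finally, $\E(\bar M_j-1)^2\le1/(kp)$ and $\sum_j\E(\bar Z_j-A(u,j))^2\le k^{-1}\sum_{v\in G}\|a_v-a_u\|^2+2n/(kp)$. Combining these bounds proves the lemma.
\end{proof}

To prove \eqref{eq:safe}, fix $r$ with $\phi(x,r)>0$, and let $G=\{v\ne1:\|f_{x_v}-f_x\|_{L^2}^2\le r\}$. Its size $k$ is binomial with parameters $m-1$ and $\phi(x,r)$, so $\E(k+1)^{-1}\le1/(m\phi(x,r))$. Given the row features, $\E\|a_v-a_1\|^2\le nr$ for $v\in G$. Apply Lemma~\ref{lem:nn} at rate $p/2$ when $k\ge1$, and the trivial bound $4n$ when $k=0$. Lemma~\ref{lem:comb} then gives
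\[
\MSE(x)\le C\Big(r+\frac1{mp\,\phi(x,r)}+\sqrt{\frac{\log m}{np^2}}+\frac{\ell}{np}\Big).
\]
If $\log m\le n$, then $\ell\le C\sqrt{n\log m}$ and the last term is absorbed. Otherwise the square root exceeds $1$, and \eqref{eq:safe} follows from $\MSE(x)\le4$. \qed

\end{document}
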